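# An Optimal PAC-Bayes Inequality for the Tandem Loss with an Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the $\mu$-tandem loss of a weighted majority vote can be estimated from a sample. Wu et al. (2021) introduced this loss in order to optimize the C-bound. Without an offset it can be estimated at the fast rate $\mathrm{KL}/n$. With a positive offset, their PAC-Bayes-Bennett bound can remain of order $\sqrt{\mathrm{KL}/n}$ even as the loss tends to zero. We show that the fast rate survives, and that the offset costs one logarithm to the base $1/\mu$. If the loss is of order $s$, its square root is estimated with squared error of order $\mathrm{KL}\cdot(1+\log_{1/\mu}(1/s))/n$, for all weightings and offsets at once. We prove a matching lower bound. The main tool is a multiscale description of the vote in which all scales share one KL budget.

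## 1 Introduction

A weighted majority vote can be far more accurate than its members, provided that their errors fall on different examples. Second order bounds measure this effect through the errors of pairs of classifiers. The C-bound (Lacasse et al., 2007; Germain et al., 2015) applies the Chebyshev-Cantelli inequality to the weight $Z$ of the erring classifiers. The tandem bound (Masegosa et al., 2020) uses only $\mathbb E[Z^2]$, and it is weaker but easier to estimate. Wu et al. (2021) connected the two through the $\mu$-tandem loss $\mathbb E[(Z-\mu)^2]$. The offset $\mu=0$ gives the tandem bound, and the best offset gives the C-bound.

The offset helps most when errors cancel well. Then $Z$ is close to a positive constant, and a matching offset makes the loss close to zero. But in this regime the estimate deteriorates. For $\mu>0$ the loss of a pair of classifiers takes both signs, so its variance is no longer controlled by its mean. The estimation error can then be much larger than the quantity being estimated.

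We ask what a positive offset really costs. The loss of a pair is signed, but its average over pairs is a square, so one may hope that the offset is free. It is not free, but it costs much less than the loss of the fast rate. Our contributions are the following.

1. We prove a fast-rate PAC-Bayes inequality for the $\mu$-tandem loss, uniform over weightings and offsets. At loss level $s$, the offset multiplies the KL term by $1+\log_{1/\mu}(1/s)$.
2. We show that this factor is necessary, including the base of the logarithm.
3. We prove an inequality with a single logarithm for the square of any Lipschitz function of a vote. The earlier general bounds known to us have two or three logarithms.

## 2 Problem setup

**Classification and votes.** The sample $S=(\xi_1,\dots,\xi_n)$ consists of independent draws $\xi_i=(X_i,Y_i)$ from a distribution $D$. A hypothesis $h\in\mathcal H$ has zero-one loss $\ell_h(x,y)=\mathbb 1[h(x)\ne y]$. For a distribution $\rho$ on $\mathcal H$, let $\mathrm{MV}_\rho$ be the $\rho$-weighted majority vote, let $L(\mathrm{MV}_\rho)$ be its risk, and put
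$$Z_\rho(\xi)=\mathbb E_{h\sim\rho}[\ell_h(\xi)].$$
We take $\mathcal H$ countable to avoid questions of measurability. No bound depends on its size.

**The $\mu$-tandem loss.** The $\mu$-tandem loss of a pair is $(\ell_h-\mu)(\ell_{h'}-\mu)$. Averaging its expected and empirical values over $\rho^2=\rho\times\rho$ gives
$$L_\mu(\rho)=\mathbb E_D[(Z_\rho-\mu)^2],\qquad \hat L_\mu(\rho)=\frac1n\sum_{i=1}^n(Z_\rho(\xi_i)-\mu)^2.$$
We consider $|\mu|\le 0.5$, which covers the range searched by Wu et al.

**Notation.** The prior $\pi$ on $\mathcal H$ and the confidence parameter $\delta\in(0,1)$ are fixed before $S$ is drawn. We write
$$K(\rho)=\mathrm{KL}(\rho\|\pi)+1$$
and consider only $\rho$ for which this is finite. For a function $\phi$ on $[0,1]$ we abbreviate $D\phi=\mathbb E_D[\phi(Z_\rho)]$ and $S\phi=\frac1n\sum_i\phi(Z_\rho(\xi_i))$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

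## 3 A review of prior oracle and empirical bounds

**Theorem 1** (Wu et al., 2021, Theorem 8). *For every $\rho$ and every $\mu<0.5$,*
$$L(\mathrm{MV}_\rho)\le \frac{L_\mu(\rho)}{(0.5-\mu)^2}.$$

At $\mu=0$ the loss of a pair is binary. The PAC-Bayes-kl inequality for pairs (Masegosa et al., 2020) then implies that, with probability at least $1-\delta$,
$$\Big(\sqrt{L_0(\rho)}-\sqrt{\hat L_0(\rho)}\Big)^2\le\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)}{n}.\tag{1}$$

For general $\mu$, Theorem 15 of Wu et al. uses the PAC-Bayes-Bennett inequality. Whatever its parameters, its estimate of $L_\mu(\rho)$ exceeds $\hat L_\mu(\rho)$ by at least
$$\sqrt{\frac{2\,\mathbb E_{\rho^2}[\hat{\mathbb V}_\mu(h,h',S)]\,\big(2\,\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta\big)}{n}},\tag{2}$$
where $\hat{\mathbb V}_\mu$ is the empirical variance of the loss of a pair. The split-kl inequality (Wu and Seldin, 2022) and the coin-betting inequality (Jang et al., 2023) can replace Bennett's. They also treat a pair as one hypothesis, and so do not use the fact that the average over pairs is a square.

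Fast rates with extra logarithms follow from uniform convergence. The bound of Srebro et al. (2010) for smooth losses, with the Rademacher bound of Kakade et al. (2008), gives a version of (1) with the complexity multiplied by $\ln^3n$. For a finite class, results on sparse recovery give $\ln|\mathcal H|$ times a squared logarithm (Haviv and Regev, 2016; Brugiapaglia et al., 2021).

Margin bounds (Schapire et al., 1998; Biggs et al., 2022) control one threshold of the vote, and for finite classes they are now tight (Larsen and Schalburg, 2025). A square is a mixture of thresholds. Summing margin bounds over dyadic thresholds pays for the complexity once per threshold, which again adds a logarithm.

## 4 Main Contributions

The cost of the offset $\mu$ at loss level $s$ is
$$\Lambda_\mu(s)=1+\frac{\ln(1/s)}{\ln(1/\mu)}\qquad(0<\mu\le0.5,\ \ 0<s\le1).$$
We set $\Lambda_\mu(s)=1$ if $\mu\le0$ or $s>1$.

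**Theorem 2.** *There is an absolute constant $c$ such that, with probability at least $1-\delta$, every $\rho$ and every $\mu\in[-0.5,0.5]$ satisfy*
$$\Big(\sqrt{L_\mu(\rho)}-\sqrt{\hat L_\mu(\rho)}\Big)^2\le c\,\frac{K(\rho)\Lambda_\mu(s)+\ln\frac1\delta}{n},$$
*where $s=\max\{L_\mu(\rho),\hat L_\mu(\rho),K(\rho)/n\}$.*

The proof is in Appendix B. The inequality has no parameters to tune and no term for a grid of offsets. If $\mu\le n^{-\alpha}$, then $\Lambda_\mu(s)\le1+1/\alpha$, so polynomially small offsets retain the rate of (1). A constant offset costs a factor of order $\ln(e/s)$. The next theorem shows that the whole transition between these cases is real.

**Theorem 3.** *There is an absolute constant $N_0$ with the following property. Let $\mu\in[0,0.5)$, let $n,k\ge1$ and $N\ge N_0$ be integers, and put $\nu=\max\{\mu,1/N\}$. There are $D$, a finite $\mathcal H$, and $\pi$ such that, with probability at least $0.99$, some $\rho$ satisfies*
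$$k\ln\tfrac1\nu\le \mathrm{KL}(\rho\|\pi)\le k\ln\tfrac e\nu,\qquad \hat L_\mu(\rho)\le L_\mu(\rho)=\frac{(1-\mu)^2}{N},\qquad L(\mathrm{MV}_\rho)=\frac1N,$$
*and*
$$\Big(\sqrt{L_\mu(\rho)}-\sqrt{\hat L_\mu(\rho)}\Big)^2\gtrsim\min\Big\{L_\mu(\rho),\ \frac{K(\rho)\Lambda_\mu(L_\mu(\rho))}{n}\Big\}.$$
*If $n\le\frac14kN\ln N$, then moreover $\hat L_\mu(\rho)=0$.*

The proof is in Appendix C. The minimum is unavoidable, because the left side is at most $L_\mu(\rho)$. Thus the KL term in Theorem 2 is optimal for every sample size, every nonnegative offset, every small loss level, and every size of the KL divergence from $\ln(1/\nu)$ upwards.

Theorem 2 rests on the following inequality, which holds for general bounded losses.

**Theorem 4.** *Let the functions $\ell_h$ take values in $[0,1]$, and let $g:[0,1]\to[0,1]$ be 1-Lipschitz. With probability at least $1-\delta$, every $\rho$ and every $s\in(0,1]$ with $s\ge Dg^2$ satisfy*
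$$|Dg^2-Sg^2|\lesssim\sqrt{s\Delta}+\Delta,\qquad\text{where}\quad\Delta=\frac{K(\rho)\ln\frac es+\ln\frac1\delta}{n}.$$

The proof is in Appendix A. Here we give its main step, which describes the vote on fixed points $\xi_1,\dots,\xi_n$ with increasing accuracy.

The description uses the symbol "stop" and triples $(a,\sigma,i)$, where $a\ge1$ is an integer, $\sigma=\pm1$, and $i\in[n]$. A *record of depth $t$* is a finite string that ends at its $t$-th stop.

A record $d$ defines a distribution $q$ on $\mathcal H$. We start from $q=\pi$ and read $d$ from left to right. A triple $(a,\sigma,i)$ preceded by $u-1$ stops multiplies $q(h)$ by $\exp(4\sigma a2^{-u}\ell_h(\xi_i))$, after which $q$ is normalized. We put $v_i(d)=Z_q(\xi_i)$ for the final $q$.

Let $R_t$ be the law of the record of depth $t$ formed from independent symbols, where stop has probability $1/2$ and $(a,\sigma,i)$ has probability $2^{-a}/(4n)$. None of these objects depends on $\rho$.

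**Lemma 5.** *For every $\rho$ there is a random string whose initial records $d_1,d_2,\dots$, of depths $1,2,\dots$, have the following properties.*

*(a) Almost surely, for all integers $t,a\ge1$,*
$$\#\{i:|Z_\rho(\xi_i)-v_i(d_t)|>a2^{-t}\}\le2ne^{-a^2}.$$

*(b) The divergences $\kappa_t=\mathrm{KL}(\mathrm{Law}(d_t)\|R_t)$ satisfy $\sum_{t\ge1}4^{-t}\kappa_t\le3K(\rho)$.*

*Proof.* We write the string in phases $t=1,2,\dots$, with $q$ denoting the current distribution. In phase $t$ we look for $(a,\sigma)$ such that
$$I=\{i:\sigma(Z_\rho(\xi_i)-Z_q(\xi_i))>a2^{-t}\}$$
has more than $ne^{-a^2}$ elements. If such pairs exist, we select one by a fixed rule, draw $i$ uniformly from $I$, write $(a,\sigma,i)$, and repeat. Otherwise we write stop, and (a) holds for this $t$.

Put $\lambda=4a2^{-t}$. By Hoeffding's lemma, writing the triple decreases $\mathrm{KL}(\rho\|q)$ by
$$\lambda\sigma Z_\rho(\xi_i)-\ln\mathbb E_q[e^{\lambda\sigma\ell_h(\xi_i)}]\ \ge\ \lambda\sigma(Z_\rho(\xi_i)-Z_q(\xi_i))-\frac{\lambda^2}8\ \ge\ 2a^24^{-t}.$$
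The divergence is nonnegative, so every phase ends. If $N_t$ is the sum of $a^2$ over the triples of phase $t$, then also
$$\sum_t4^{-t}N_t\le\tfrac12\mathrm{KL}(\rho\|\pi).$$

In the likelihood ratio with respect to $R_t$, a stop contributes a factor of $2$. A triple contributes $4n2^a/|I|\le4\cdot2^ae^{a^2}\le e^{4a^2}$. Hence $\kappa_t\le t\ln2+4\,\mathbb E[\sum_{u\le t}N_u]$, and
$$\sum_t4^{-t}\kappa_t\le\tfrac49\ln2+\tfrac{16}3\,\mathbb E\Big[\sum_u4^{-u}N_u\Big]\le3K(\rho).\qquad\square$$

The usual way to approximate a vote to accuracy $2^{-t}$ is to sample about $4^t$ voters. This bounds each term in (b) by the order of $K(\rho)$. Lemma 5 bounds their sum by the same amount, which saves a logarithm.

Several ingredients have precedents. Zhang (2002) derived covering numbers from multiplicative updates at a single scale. Square-summable chaining is the idea behind Talagrand's ellipsoid theorem (Talagrand, 2014), and Guédon et al. (2008) used uniform convexity in this way for quadratic processes. We split the square by magnitude as Bourgain (2014) and Haviv and Regev (2016) do. Chaining and change of measure were combined by Audibert and Bousquet (2007).

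## 5 From oracle to empirical bounds

With $c$ from Theorem 2, define the observable quantity
$$\hat\Delta_\mu(\rho)=\frac cn\Big(K(\rho)\,\Lambda_\mu\big(\max\{\hat L_\mu(\rho),K(\rho)/n\}\big)+\ln\tfrac1\delta\Big).$$

**Theorem 6.** *With probability at least $1-\delta$, every $\rho$ and every $\mu\in[-0.5,0.5)$ satisfy*
$$L(\mathrm{MV}_\rho)\le\frac{\Big(\sqrt{\hat L_\mu(\rho)}+\sqrt{\hat\Delta_\mu(\rho)}\Big)^2}{(0.5-\mu)^2}\le\frac{\Big(\sqrt{L_\mu(\rho)}+2\sqrt{\hat\Delta_\mu(\rho)}\Big)^2}{(0.5-\mu)^2}.$$

*Proof.* Since $\Lambda_\mu$ is nonincreasing, Theorem 2 gives $|L_\mu(\rho)^{1/2}-\hat L_\mu(\rho)^{1/2}|\le\hat\Delta_\mu(\rho)^{1/2}$. Combine this with Theorem 1. $\square$

The middle expression may be minimized over $\rho$ and $\mu$ after seeing the data. It is within a constant factor of the oracle bound whenever $L_\mu(\rho)\ge\hat\Delta_\mu(\rho)$.

The factor $\Lambda_\mu$ is also needed for the risk itself. Theorem 3 with $n=\lfloor\frac14kN\ln N\rfloor$ gives a vote with $\hat L_\mu(\rho)=0$ and
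$$L(\mathrm{MV}_\rho)\ge\frac{k\ln N}{8n}\gtrsim\frac{K(\rho)\Lambda_\mu(K(\rho)/n)}{n}.$$
The last step uses $n/K(\rho)\le N^2$ and $K(\rho)\le4k\ln(1/\nu)$.

## 6 Examples

### Independent errors

Let $\rho$ be uniform on $M\ge2$ classifiers that err independently with probability $p\in(0,0.5)$. Treat $p$, $\delta$, and $\mathrm{KL}(\rho\|\pi)$ as constants. Then $L_p(\rho)=p(1-p)/M$, and the C-bound is of order $1/M$. Theorem 6 with $\mu=p$ gives a bound of order $1/M+(\ln n)/n$.

For every offset, the loss of a pair of distinct classifiers has variance at least $p^2(1-p)^2$. The term (2) is therefore of order $n^{-1/2}$. To reach the order of the C-bound, the PAC-Bayes-Bennett bound needs $n$ of order $M^2$, whereas for Theorem 6 order $M\ln M$ suffices.

### Restricted isometries

Theorem 4 also applies outside classification.

**Corollary 7.** *Let $\xi$ be a random vector in $\mathbb C^N$ with coordinates of modulus at most 1 and with $\mathbb E|\xi\cdot x|^2=\|x\|_2^2$ for all $x$. Let $1\le k\le N$ and $\varepsilon\in(0,1)$. If*
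$$n\ge C\varepsilon^{-2}k\big(\ln(ek)\ln(eN/k)+\ln(1/\delta)\big)$$
*for a sufficiently large absolute constant $C$, then with probability at least $1-\delta$ all $k$-sparse unit vectors $x$ satisfy $\big|\frac1n\sum_i|\xi_i\cdot x|^2-1\big|\le\varepsilon$.*

*Proof.* For $j\in[N]$ and $\omega\in\{\pm1,\pm\mathrm i\}$, take a hypothesis with loss $(1+\mathrm{Re}(\omega\xi(j)))/2$ and prior weight $1/(8N)$. Add one hypothesis with constant loss $1/2$ and prior weight $1/2$.

Write $x_j=\sum_\omega\omega x_{j,\omega}$ using the positive and negative parts of its real and imaginary parts. Put $\rho(j,\omega)=x_{j,\omega}/\sqrt{2k}$, and give the remaining weight to the constant hypothesis. Then
$$Z_\rho-\tfrac12=\frac{\mathrm{Re}(\xi\cdot x)}{\sqrt{8k}},\qquad \mathrm{KL}(\rho\|\pi)\le\ln\sum_h\frac{\rho(h)^2}{\pi(h)}\le\ln\Big(2+\frac{4N}k\Big).$$
Apply Theorem 4 with $g(z)=|z-\frac12|$ and $s=1/(8k)$ to $x$ and to $\mathrm ix$, and add the results. $\square$

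Haviv and Regev (2016) obtained $k\ln^2k\ln N$ for constant $\varepsilon$. The corollary matches the lower bound $k\ln k\ln(N/k)$ that Błasiok et al. (2019) proved for Hadamard matrices when $k$ and $N/k$ are not too small. This is a much-studied problem, and we claim no priority for this special case or for the use of a shared entropy budget in it.

## 7 Discussion

A positive offset preserves the fast rate of the tandem bound up to a logarithm to the base $1/\mu$, and this logarithm cannot be removed. The C-bound can therefore be certified to within a constant factor even when it is much smaller than $n^{-1/2}$.

The results have three limitations. The constants are large, and we do not claim a numerical gain on standard data sets. The hypotheses are independent of the sample, so out-of-bag estimates are not covered. Finally, the lower bound requires $\mathrm{KL}(\rho\|\pi)\ge\ln(1/\nu)$, which leaves room for improvement when the offset and the KL divergence are both very small.

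## A Proof of Theorem 4

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. We use four standard facts, all found in Boucheron et al. (2013).

- **Change of measure.** $\mathbb E_Q[f]\le\mathrm{KL}(Q\|R)+\ln\mathbb E_R[e^f]$.
- **Contraction.** If $\phi$ is $\lambda$-Lipschitz and $T$ is a bounded set of vectors, then $\mathbb E\sup_{z\in T}\sum_i\epsilon_i\phi(z_i)\le\lambda\,\mathbb E\sup_{z\in T}\sum_i\epsilon_iz_i$.
- **Bounded differences.** If $Y$ depends on $m$ signs and flipping one changes it by at most $\beta$, then $\mathbb P(Y-\mathbb EY>u\beta\sqrt m)\le e^{-2u^2}$.
- **Bousquet's inequality.** Let $W$ be the supremum of the absolute difference between the sample mean and the expectation over a separable class of $[0,1]$-valued functions with variances at most $s$. With probability at least $1-e^{-u}$, we have $W\le2\mathbb EW+\sqrt{2su/n}+4u/(3n)$.

Fix $K\ge1$ and let $\mathcal P_K=\{\rho:K(\rho)\le K\}$. In the next two lemmas the points $\xi_i$ are fixed, and $z_i=Z_\rho(\xi_i)$.

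**Lemma 8.** *If $\phi:[0,1]\to[0,\beta]$ is $\lambda$-Lipschitz and $A\subseteq[n]$, then*
$$\mathbb E\sup_{\rho\in\mathcal P_K}\Big|\sum_{i\in A}\epsilon_i\phi(z_i)\Big|\le(2\lambda\sqrt{2K}+\beta)\sqrt{|A|}.$$

*Proof.* For every $\theta>0$, change of measure and Jensen's inequality give
$$\mathbb E\sup_\rho\sum_{i\in A}\epsilon_iz_i\le\frac K\theta+\frac{\theta|A|}2.$$
Optimizing $\theta$ gives $\sqrt{2K|A|}$. Write $X_\rho=\sum_{i\in A}\epsilon_i\phi(z_i)$. Since $\pi\in\mathcal P_K$,
$$\sup_\rho|X_\rho|\le|X_\pi|+\sup_\rho(X_\rho-X_\pi)+\sup_\rho(X_\pi-X_\rho).$$
The first term has mean at most $\beta\sqrt{|A|}$. By contraction, each of the others has mean at most $\lambda\sqrt{2K|A|}$. $\square$

**Lemma 9.** *Let $s\in(0,1]$ and $\mathcal Q=\{\rho\in\mathcal P_K:\sum_ig(z_i)^2\le ns\}$. Then*
$$\mathbb E\sup_{\rho\in\mathcal Q}\Big|\sum_{i=1}^n\epsilon_ig(z_i)^2\Big|\lesssim\sqrt{nsK\ln(e/s)}.$$

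*Proof.* Put $b=\ln(e/s)$, $\gamma_j=2^{-j}$, and $J=\lceil\frac12\log_2(1/s)\rceil$. Then $J\le b$ and $\gamma_J^2\le s$.

*Step 1: splitting by magnitude.* We have
$$g^2=\min\{g,\gamma_J\}^2+\sum_{j=1}^J\phi_j,\qquad\phi_j=\min\{g,\gamma_{j-1}\}^2-\min\{g,\gamma_j\}^2.$$
The first function is $2\sqrt s$-Lipschitz and at most $s$. By Lemma 8 its contribution is $\lesssim\sqrt{nsK}$.

The function $\phi_j$ is $4\gamma_j$-Lipschitz, takes values in $[0,3\gamma_j^2]$, and vanishes where $g\le\gamma_j$. For $A\subseteq[n]$ define
$$Y_j(A)=\sup_{\rho\in\mathcal P_K}\Big|\sum_{i\in A}\epsilon_i\phi_j(z_i)\Big|,\qquad U_j(A)=\frac{(Y_j(A)-\mathbb EY_j(A))_+}{6\gamma_j^2\sqrt{|A|}},$$
with $U_j(\emptyset)=0$. Bounded differences give $\mathbb P(U_j(A)>u)\le e^{-2u^2}$. Together with Lemma 8, this yields
$$\mathbb E[e^{U_j(A)^2}]\le2,\qquad Y_j(A)\le\gamma_j\sqrt{|A|}\,\big(15\sqrt K+6\gamma_jU_j(A)\big).\tag{3}$$

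*Step 2: covering the support of each piece.* Fix $\rho\in\mathcal Q$ and take the records of Lemma 5. Let $p$ be the least integer with $4^{p-3}\ge b$, so that $p\ge3$ and $4^p\le256b$. For $1\le j\le J$ and $l\ge0$ put
$$t(j,l)=j+p+2l,\qquad v^{j,l}=v(d_{t(j,l)}),\qquad E_{j,l}=\{i:|z_i-v_i^{j,l}|>\gamma_j2^{-l-3}\}.$$
Lemma 5(a) with $a=2^{p+l-3}$ gives
$$|E_{j,l}|\le2ne^{-4^lb}\le2ns\,e^{-4^l}.$$
In particular, $E_{j,l}$ is empty for large $l$, and $v^{j,l}\to z$ as $l\to\infty$. For each $j$ define disjoint sets
$$A_{j,0}=\{i:g(v_i^{j,0})>\gamma_j/2\},$$
$$A_{j,l}=\{i:|v_i^{j,l}-v_i^{j,l-1}|>\gamma_j2^{-l-1}\}\setminus\bigcup_{l'<l}A_{j,l'}\qquad(l\ge1).$$
The set $A_{j,l}$ is computed from the record $d_{t(j,l)}$ alone, by a rule that does not involve $\rho$.

If $i$ lies in none of these sets, then $g(z_i)\le\gamma_j/2+\sum_{l\ge1}\gamma_j2^{-l-1}=\gamma_j$, and so $\phi_j(z_i)=0$. Therefore, for every realization of the records,
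$$\Big|\sum_{j=1}^J\sum_{i=1}^n\epsilon_i\phi_j(z_i)\Big|\le\sum_{l\ge0}\sum_{j=1}^JY_j(A_{j,l}).\tag{4}$$

*Step 3: sizes of the sets.* If $i\in A_{j,0}\setminus E_{j,0}$, then $\gamma_j<\frac83g(z_i)$. The sum of $\gamma_j^2$ over such $j$ is at most $10g(z_i)^2$. Hence $\sum_j\gamma_j^2|A_{j,0}|\le11ns$. For $l\ge1$, the triangle inequality gives $A_{j,l}\subseteq E_{j,l}\cup E_{j,l-1}$. In both cases
$$\sum_j\gamma_j^2|A_{j,l}|\le M_l:=15\,ns\exp(-4^{l-1}).\tag{5}$$

*Step 4: paying for the sets.* Define
$$W_l=\sum_j\gamma_j^2\ln\mathbb E_{d\sim R_{t(j,l)}}\big[e^{U_j(A_{j,l}(d))^2}\big].$$
This nonnegative variable depends on the signs but not on $\rho$. By (3) and Jensen's inequality, $\mathbb EW_l\le1$. For fixed signs, change of measure and Lemma 5(b) give
$$\mathbb E_{\rm records}\Big[\sum_j\gamma_j^2U_j(A_{j,l})^2\Big]\le\sum_j4^{-j}\kappa_{j+p+2l}+W_l\le768\cdot16^l\,bK+W_l.\tag{6}$$

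We substitute (3) into (4), apply the Cauchy-Schwarz inequality over $j$ using (5), and average over the records using (6). This bounds the left side of (4) by
$$\sum_{l\ge0}\sqrt{M_l}\,\Big(15\sqrt{JK}+6\sqrt{768\cdot16^l\,bK+W_l}\Big).$$
The expression does not depend on $\rho$. Its expectation is $\lesssim\sqrt{nsKb}$, because $J\le b$ and $\sum_l4^l\exp(-4^{l-1}/2)<\infty$. $\square$

*Proof of Theorem 4.* What remains is localization, as in Bartlett et al. (2005). Fix $K$ and $s$, and put $b=\ln(e/s)$. Let $W$ be the supremum of $|Dg^2-Sg^2|$ over $\rho\in\mathcal P_K$ with $Dg^2\le s$.

All these $\rho$ satisfy $Sg^2\le\hat s:=\min\{1,s+W\}$, and $\ln(e/\hat s)\le b$. We symmetrize, apply Lemma 9 conditionally on $S$, and use Jensen's inequality to obtain
$$\mathbb EW\lesssim\sqrt{(s+\mathbb EW)Kb/n}.$$
Hence $\mathbb EW\lesssim\sqrt{sKb/n}+Kb/n$. The functions $g(Z_\rho)^2$ have variances at most $s$. By Bousquet's inequality, with probability at least $1-e^{-u}$,
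$$W\lesssim\sqrt{s(Kb+u)/n}+(Kb+u)/n.$$

Take a union bound over $K=2^i$ and $s=2^{-j}$ for integers $i,j\ge0$, with $u=\ln(2^{i+j+2}/\delta)$. Since $i+j+2\lesssim Kb$, this affects only the constants. Rounding $K(\rho)$ and $s$ up to powers of two finishes the proof. $\square$

## B Proof of Theorem 2

Theorem 4 already gives the right rate for a constant offset. To obtain the base $1/\mu$, we split $(z-\mu)^2$ into three parts. Two are mixtures of threshold losses, and the third is a small multiple of a function covered by Theorem 4. Throughout this appendix the $\ell_h$ may be arbitrary $\{0,1\}$-valued functions, and $K=K(\rho)$.

We use three elementary facts about nonnegative numbers.

- **(F1)** If $(\sqrt x-\sqrt y)^2\le\Delta$ and $x\le s$, then $|x-y|\le2\sqrt{s\Delta}+\Delta$.
- **(F2)** If $|x-y|\lesssim\sqrt{s\Delta}+\Delta$ and $s\le\max\{x,y,\Delta\}$, then $(\sqrt x-\sqrt y)^2\lesssim\Delta$. This is immediate when $\max\{x,y\}\le\Delta$. Otherwise, divide by $\sqrt{\max\{x,y\}}$.
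- **(F3)** For weights $w_j\ge0$, the triangle inequality in $\ell_2$ gives
$$\Big(\sqrt{\textstyle\sum_j w_jx_j}-\sqrt{\textstyle\sum_j w_jy_j}\Big)^2\le\sum_j w_j(\sqrt{x_j}-\sqrt{y_j})^2.$$

For $1\le r\le j$, let $T_{j,r}(z)=\mathbb P(\mathrm{Bin}(j,z)\ge r)$. Then $T_{j,r}(Z_\rho)$ is the probability that at least $r$ of $j$ voters drawn from $\rho$ err, as in the randomized votes of Lacasse et al. (2010).

**Lemma 10.** *With probability at least $1-\delta$, all $\rho$, $j$, and $r$ satisfy*
$$\big(\sqrt{DT_{j,r}}-\sqrt{ST_{j,r}}\big)^2\lesssim\frac{jK+\ln\frac1\delta}{n}.$$

*Proof.* Fix $j$ hypotheses. Let $p$ and $\hat p$ be the probability and the sample frequency of the event that at least $r$ of them err. We have $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p\|p)$, and Chernoff's bound gives $\mathbb P(n\,\mathrm{kl}(\hat p\|p)\ge u)\le2e^{-u}$. Therefore
$$\mathbb E\big[e^{n(\sqrt{\hat p}-\sqrt p)^2/2}\big]\le3.$$
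Average over $\pi^j$, apply Markov's inequality at level $4^{-j}\delta$, change measure to $\rho^j$, and use (F3). This bounds the left side of the lemma by
$$\frac2n\Big(j\,\mathrm{KL}(\rho\|\pi)+\ln\frac{3\cdot4^j}\delta\Big).$$
A union bound over $(j,r)$ applies because $\sum_jj4^{-j}<1$. $\square$

### Nonpositive offsets

For $\mu\in[-0.5,0]$ we have $(z-\mu)^2=T_{2,2}(z)+2|\mu|T_{1,1}(z)+\mu^2$. Theorem 2 follows from Lemma 10 and (F3).

### A discrete set of positive offsets

Let $\mathcal M=\{0.5\}\cup\{e^{-k}:k=12,13,\dots\}$. We claim that, with probability at least $1-\delta$, all $\rho$, all $\mu\in\mathcal M$, and all $s\in(0,1]$ with $s\ge L_\mu(\rho)$ satisfy
$$|L_\mu(\rho)-\hat L_\mu(\rho)|\lesssim\sqrt{s\Delta}+\Delta,\qquad\Delta=\frac{K\Lambda_\mu(s)+\ln\frac1\delta}n.\tag{7}$$

For $\mu=0.5$ this is Theorem 4 with $g(z)=|z-0.5|$. Now let $\mu=e^{-k}$ with $k\ge12$, and put
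$$r=\Big\lceil\frac{2\ln(e/s)}k\Big\rceil\le2\Lambda_\mu(s),\qquad m=4rk,\qquad B=T_{m,r}.$$
The function $B$ is increasing, and it satisfies
$$B(2\mu)\le s/e,\qquad1-B(z)\le2(1-z)^{2k}.\tag{8}$$
The first bound holds because $B(2\mu)\le\binom mr(2\mu)^r\le(8ek\mu)^r\le e^{-kr/2}$. For the second, divide the $m$ trials into $2r$ blocks of length $2k$. If there are fewer than $r$ successes, more than $r$ blocks have none. Markov's inequality for the number of such blocks gives the bound.

Define the nonnegative functions
$$\psi_1(z)=\int_\mu^z2(t-\mu)(1-B(t))\,dt,\qquad\psi_2(z)=\int_0^z2tB(t)\,dt,\qquad\psi_3(z)=2\mu\int_0^zB(t)\,dt.$$
Differentiation shows that $(z-\mu)^2-\psi_1(z)-\psi_2(z)+\psi_3(z)$ is constant. It thus suffices to bound each $|D\psi_i-S\psi_i|$ as in (7).

We have $\psi_1(z)\le(z-\mu)^2$. For $z\ge2\mu$, both $\psi_2(z)$ and $\psi_3(z)$ are at most $z^2\le4(z-\mu)^2$. For $z\le2\mu$, both are at most $B(2\mu)\le s$. Consequently
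$$D\psi_1\le s,\qquad D\psi_2\le5s,\qquad D\psi_3\le5s.\tag{9}$$

**The functions $\psi_2$ and $\psi_3$.** We use the identities
$$B(z)=\sum_{j=r}^m\binom{j-1}{r-1}z^r(1-z)^{j-r},\qquad T_{j,r}'(z)=j\binom{j-1}{r-1}z^{r-1}(1-z)^{j-r}.$$
Comparing derivatives and values at zero gives
$$\psi_2=\sum_{j=r}^mw_jT_{j+2,r+2},\quad w_j=\frac{2r(r+1)}{j(j+1)(j+2)},\qquad\psi_3=\frac{2\mu}{m+1}\sum_{l=r+1}^{m+1}T_{m+1,l}.$$
The first formula is a truncated form of inverse binomial sampling (Haldane, 1945). By telescoping, $\sum_jw_j\le1$ and $\sum_j(j+2)w_j\le2(r+1)$. Also $\mu(m+1)\lesssim r$, since $k\mu\le1$. Lemma 10 and (F3) now give, for $i=2,3$,
$$\big(\sqrt{D\psi_i}-\sqrt{S\psi_i}\big)^2\lesssim\frac{rK+\ln\frac1\delta}n\lesssim\Delta.$$
The required bounds follow from (9) and (F1).

**The function $\psi_1$.** Since $B$ is increasing and $B(\mu)\le\frac12$, we have $\psi_1(z)\ge\frac12(z-\mu)^2(1-B(z))$. By (8), for $z\notin\{\mu,1\}$,
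$$\big|(\sqrt{\psi_1})'(z)\big|=\frac{|z-\mu|(1-B(z))}{\sqrt{\psi_1(z)}}\le\sqrt{2(1-B(z))}\le2(1-z)^k.$$
Define $g$ on $[0,1]$ by
$$g\big(1-(1-z)^k\big)=\frac k2\sqrt{\psi_1(z)}.$$
The derivative bound shows that $g$ is 1-Lipschitz. It is nonnegative and has a zero, so it takes values in $[0,1]$. It depends only on $(k,r)$.

Give a tuple $(h_1,\dots,h_k)$ the loss $\max_i\ell_{h_i}$, and use the prior $\pi^k$. Then $Z_{\rho^k}=1-(1-Z_\rho)^k$ and $K(\rho^k)\le kK$. Apply Theorem 4 to this class, with confidence parameter $2^{-k-r}\delta/3$ and level $s'=\min\{1,k^2s/4\}$. This level is admissible by (9), and $s'\ge s$.

Since $\ln(e/s')\le kr/2$, the complexity term $\Delta'$ in this application satisfies
$$\Delta'\lesssim\frac{k^2rK+k+r+\ln\frac1\delta}n\lesssim k^2\Delta.$$
Therefore
$$|D\psi_1-S\psi_1|\lesssim k^{-2}\big(\sqrt{s'\Delta'}+\Delta'\big)\lesssim\sqrt{s\Delta}+\Delta.$$
The failure probabilities over all $(k,r)$ sum to at most $\delta/3$. Assigning $\delta/3$ to Lemma 10 and $\delta/3$ to the case $\mu=0.5$ proves (7).

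### All positive offsets

We absorb the remaining freedom in $\mu$ into the posterior. Apply (7) to the class $\mathcal H\times\{0,1\}$, where $(h,y)$ has loss $\max\{\ell_h,y\}$, with prior $\pi\times\mathrm{Bernoulli}(1/2)$.

Given $\mu\in(0,0.5]$, let $\mu'$ be the least element of $\mathcal M$ that is at least $\mu$. Then $\ln(1/\mu)\le18\ln(1/\mu')$, so $\Lambda_{\mu'}\le18\Lambda_\mu$. Put
$$1-\theta=\frac{1-\mu'}{1-\mu}\in[\tfrac12,1],\qquad\rho'=\rho\times\mathrm{Bernoulli}(\theta).$$
Then
$$Z_{\rho'}-\mu'=(1-\theta)(Z_\rho-\mu),\qquad K(\rho')\le K(\rho)+\ln2.$$
Thus (7) for $(\rho',\mu')$ implies (7) for $(\rho,\mu)$ with a larger constant.

If $K\ge n$, Theorem 2 is trivial. Otherwise take $s=\max\{L_\mu(\rho),\hat L_\mu(\rho),K/n\}\le1$ in (7) and apply (F2). Dividing $\delta$ between the positive and the nonpositive offsets completes the proof. $\square$

## C Proof of Theorem 3

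We use the reverse Chernoff bound of Klein and Young (2015). If $\varepsilon,p\in(0,\frac12]$ and $\varepsilon^2np\ge3$, then
$$\mathbb P\big(\mathrm{Bin}(n,p)\le(1-\varepsilon)np\big)\ge e^{-9\varepsilon^2np}.$$

Take $N_0=e^{54}$. Let $X$ be uniform on $kN$ points, and let $Y=0$. Let $\mathcal H$ contain all binary functions on these points. Under $\pi$, the values of $h$ are independent $\mathrm{Bernoulli}(\nu)$ variables.

Put $\lambda=n/(kN)$. If $\lambda\le\frac14\ln N$, set $\varepsilon=1$. Otherwise set $\varepsilon=\sqrt{\ln N/(18\lambda)}$, which is less than $\frac12$. Call a point *light* if it occurs at most $(1-\varepsilon)\lambda$ times in $S$.

Each point is light with probability at least $N^{-1/2}$. In the first case this follows from $(1-\frac1{kN})^n\ge e^{-2\lambda}$. In the second case it follows from the reverse Chernoff bound, since $\varepsilon^2\lambda=(\ln N)/18\ge3$.

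Given the count of one point, the count of another is binomial and stochastically decreasing in the first count. The indicators of being light are therefore negatively correlated. The number of light points has mean at least $k\sqrt N$ and variance at most its mean. By Chebyshev's inequality, there are at least $k$ light points with probability at least $1-4/\sqrt N\ge0.99$.

Choose $k$ light points. Under $\rho$, let $h=1$ on these points, and let its other values be independent $\mathrm{Bernoulli}(\mu)$ variables. Then $Z_\rho=1$ on the chosen points and $Z_\rho=\mu$ elsewhere. Hence
$$L(\mathrm{MV}_\rho)=\frac1N,\qquad L_\mu(\rho)=\frac{(1-\mu)^2}N,\qquad\hat L_\mu(\rho)\le(1-\varepsilon)L_\mu(\rho).$$
Moreover,
$$\mathrm{KL}(\rho\|\pi)=k\ln\tfrac1\nu+k(N-1)\,\mathrm{kl}(\mu\|\nu).$$
The last term vanishes if $\nu=\mu$. Otherwise it is at most $k(N-1)\,\mathrm{kl}(0\|1/N)\le k$. This proves the stated bounds on the divergence.

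In the first case $\hat L_\mu(\rho)=0$, and the theorem follows. In the second case,
$$\Big(\sqrt{L_\mu(\rho)}-\sqrt{\hat L_\mu(\rho)}\Big)^2\ge\frac{\varepsilon^2}4L_\mu(\rho)\ge\frac{k\ln N}{288\,n}.$$
Finally, $K(\rho)\le4k\ln(1/\nu)$, where $\ln(1/\nu)=\min\{\ln(1/\mu),\ln N\}$, and $L_\mu(\rho)\ge1/(4N)$. These give
$$K(\rho)\Lambda_\mu(L_\mu(\rho))\le4k\big(\ln N+\ln(4N)\big)\le12k\ln N,$$
which completes the proof. $\square$
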